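\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FCal}{\mathcal{F}}
\newcommand{\GCal}{\mathcal{G}}
\newcommand{\LCal}{\mathcal{L}}
\newcommand{\RCal}{\mathcal{R}}
\newcommand{\Mmf}{\mathfrak{M}}
\newcommand{\Reg}{{\rm Regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Optimal Horizon Dependence in Distributionally Time-Varying Online Optimization with Revealed Losses under Polyak-\L{}ojasiewicz Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online minimization of smooth expected losses under Wasserstein drift in the protocol of Pun, Farokhi and Shames, where each decision is followed by its exact expected loss and a batch of samples. Their stochastic gradient method does not use the revealed loss, and its tuned dynamic regret bound grows like $\sqrt T$. We determine the optimal dependence on the horizon $T$ for distributions chosen in advance. Let $V$ bound the initial optimality gap and the Lipschitz-weighted cumulative drift. Fix $V$, the dimension $d$, the curvature constants with condition number $\kappa\ge4$, and a positive bound on the gradient variance. Under the Polyak-\L{}ojasiewicz (PL) condition, the minimax regret is $\Theta(V\log\log T)$. With any norm as a regularizer, under the proximal PL condition, it is $\Theta(V\log T/\log\log T)$. Both lower bounds hold for strongly convex losses, already in dimension one. Without a regularizer we also obtain the joint rate $\Theta((d\kappa+\log\log T)V)$ with universal constants, provided that $\kappa$ exceeds a constant, $d$ exceeds a constant multiple of $\log\kappa$, and $T$ is large enough.
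\end{abstract}

\section{Introduction}
When the distribution in a stochastic program moves over time, old samples lose their relevance and a decision maker has to keep learning. The cost of doing so is measured by the dynamic regret, the sum over $T$ time steps of the gap between the incurred and the optimal expected loss. Pun, Farokhi and Shames~\cite{PFS23} bound this quantity in terms of the Wasserstein drift for smooth losses that satisfy the Polyak-\L{}ojasiewicz (PL) condition. For a drift budget $V$ and a fixed gradient variance, their bound for online stochastic gradient descent is of order $V+\sqrt{TV}$ after tuning. For regularized losses under the proximal PL condition, their bound is linear in $T$. They attribute the difference to a technical difficulty with the nonsmooth regularizer and leave an improvement open.

Their protocol contains a piece of information that their algorithms do not use. After a decision $x_t$ is made, its expected loss $\FCal_t(x_t)$ is revealed, in addition to the samples~\cite[Section 2.1]{PFS23}. The familiar $\sqrt{TV}$ lower bound for noisy gradients~\cite{BGZ15} therefore does not apply. On the other hand, this one number is not easy to exploit. No function is evaluated twice, so a change in the revealed value may come either from the learner's move or from the drift. Every exploratory move also counts towards the regret.

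We determine what the revealed loss is worth when the distributions are chosen in advance. In dimension $d$ and with condition number $\kappa$, a randomized direct search has regret $O((d\kappa+\log\log T)V)$ under the PL condition (Theorem~\ref{thm:PL}). No learner avoids the term $V\log\log T$, even if it knows the loss function and uses the samples as well. The term $d\kappa V$ is also necessary when $\kappa$ and $d/\log\kappa$ exceed a constant (Theorem~\ref{thm:PL-lower}). Here and below, the lower bounds are for $\kappa\ge4$, a positive variance bound and large $T$. The same theorem shows that the order $\sqrt{TV}$ cannot be improved by a bound that is independent of the dimension.

We then show that a nonsmooth regularizer makes the problem strictly harder. Under the proximal PL condition and for fixed $d$ and $\kappa$, regret $O(V\log T/\log\log T)$ is attainable for every Lipschitz convex regularizer (Theorem~\ref{thm:prox}). This is optimal for every nonzero seminorm, including the $\ell_1$, group, nuclear and total variation penalties (Theorem~\ref{thm:prox-lower}).

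Both horizon factors have the same source. The environment hides a real change behind random shifts of the loss whose amplitude grows from step to step, and it often starts such a sequence when nothing has changed. To see through shifts of amplitude $a$, the learner has to move a distance of order $a$. Near a smooth minimum this costs $a^2$, so the learner can afford to enlarge its probes doubly exponentially. Near a kink it costs $a$, and the probes can only grow by a polylogarithmic factor per step.

\subsection{Related Works}
For strongly convex losses with functional variation $V$, Besbes, Gur and Zeevi~\cite{BGZ15} established the minimax rates $\sqrt{TV}$ with noisy gradients and $T^{2/3}V^{1/3}$ with noisy values. Huang and Wang~\cite{HW23} recover the former, up to logarithms, with adaptive sample windows, and Liu et al.~\cite{LBZ25} study bandit feedback under several measures of non-stationarity. Tracking bounds for stochastic proximal gradient methods appear in~\cite{CDH23} under strong convexity and in~\cite{KMD22} under the proximal PL condition. None of these works exploits exact loss values.

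The closest algorithms compare function values from consecutive time steps. Zhang et al.~\cite{ZZJZ20} build a gradient estimate from such differences and obtain bounds, polynomial in $T$, on the static regret and on cumulative squared gradient norms. Robert and Bianchin~\cite{RB26a,RB26b} analyze direct search for smooth nonconvex time-varying problems, in~\cite{RB26b} with one value per step. We are not aware of an earlier upper or lower bound of order $V\log\log T$ or $V\log T/\log\log T$ for this feedback. A regret of order $\log\log T$ is known in posted-price auctions~\cite{KL03}, where it also comes from a search on doubly exponential scales.

Several of our tools are borrowed. The first algorithm uses the three-point step of~\cite{BGR20} with a new rule for the radius, and bounding the sum of squared radii by the total decrease is standard in direct search~\cite{GRVZ15}. The second combines proximal point convexification~\cite{DG19}, interpolation models~\cite{CSV09} and barycentric spanners~\cite{AK08}. The function behind the term $d\kappa V$ is a smooth PL variant of the hidden channel of Kornowski and Shamir~\cite{KS21}, whose entrance we let drift. For static PL problems, a gradient complexity linear in $\kappa$ was shown to be necessary in~\cite{YFL23}.

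\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm of a function, $f^*$ for the infimum of $f$, and $\Mmf$ for the type-1 Wasserstein distance. The \emph{gap} of $f$ at $x$ is $f(x)-f^*$. Logarithms are natural and $(\cdot)_+=\max\{\cdot,0\}$. The letters $c$ and $C$ denote positive universal constants that may change from line to line. Throughout, $T\ge16$.

\section{Revealed Losses under PL Condition}\label{sec:PL}
\subsection{Problem Formulation}
A loss $\LCal\colon\R^d\times\R^{n_w}\to\R$ is known to the learner. Unknown distributions $\PP_1,\ldots,\PP_T$ are fixed in advance and define
\[
\FCal_t(x)=\E_{w\sim\PP_t}\LCal(x,w).
\]
At time $t$ the learner, which may randomize, plays $x_t\in\R^d$. It then receives the number $\FCal_t(x_t)$ and $m$ independent samples from $\PP_t$. Its regret is
\[
\Reg(T)=\sum_{t=1}^T\E[\FCal_t(x_t)-\FCal_t^*].
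\]

\begin{assumption}[Drift Budget]\label{as:drift}
The function $\LCal(x,\cdot)$ is $K$-Lipschitz for every $x$. Moreover, $K\sum_{t<T}\Mmf(\PP_t,\PP_{t+1})\le V$ and $\FCal_1(0)-\FCal_1^*\le V$, where $K,V>0$.
\end{assumption}

\begin{assumption}[Smoothness and Variance]\label{as:smooth}
Each $\FCal_t$ is $\beta$-smooth and each $\PP_t$ has bounded support. At every $x$, the average of the $m$ sample gradients is an unbiased estimate of $\nabla\FCal_t(x)$ with variance at most $\sigma^2$, where $\sigma>0$.
\end{assumption}

\begin{assumption}[PL Condition]\label{as:PL}
For all $t$ and $x$, $\frac12\|\nabla\FCal_t(x)\|^2\ge\mu(\FCal_t(x)-\FCal_t^*)$, where $0<\mu\le\beta$.
\end{assumption}

We set
\[
\kappa=\beta/\mu,\qquad N=T\min\{1,\sigma^2/(\beta V)\}.
\]
The minimax regret is $\Reg^*(T)=\sup_{\LCal}\inf_{\rm learner}\sup_{(\PP_t)}\Reg(T)$, where the suprema are subject to Assumptions~\ref{as:drift}--\ref{as:PL}. Our algorithms use neither $\LCal$ nor the samples, whereas our lower bounds allow the use of both.

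Let $\delta_t=\|\FCal_{t+1}-\FCal_t\|_\infty$. When analyzing an algorithm, we put $\FCal_t=\FCal_T$ for $t>T$ and let it finish its last iteration. This can only increase the regret.

\begin{lemma}[Effect of the Drift]\label{lem:drift}
Under Assumption~\ref{as:drift}, $\sum_t\delta_t\le V$. If $f$ and $g$ are $\beta$-smooth and $\|f-g\|_\infty\le v$, then $\|\nabla f(x)-\nabla g(x)\|^2\le8\beta v$ for all $x$.
\end{lemma}
\begin{proof}
Integrating the Lipschitz bound against an optimal coupling gives $\delta_t\le K\Mmf(\PP_t,\PP_{t+1})$. The function $h=f-g$ is $2\beta$-smooth, so a gradient step from $x$ lowers it by at least $\|\nabla h(x)\|^2/(4\beta)$. This decrease is at most $2v$.
\end{proof}

In particular, the gradient shift assumption of~\cite{PFS23} holds with $J(\eta)=\sqrt{8\beta K\eta}$. With this choice and the best step size, \cite[Theorem 1]{PFS23} gives
\begin{equation}\label{eq:old}
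\Reg(T)\le C\big(\kappa^2V+\kappa\sigma\sqrt{TV/\mu}\big).
\end{equation}

\subsection{Performance Analysis}
The algorithm keeps a point $z_k$ and a scale $\tau_k$. It starts from $z_1=0$ and a parameter $\tau_1>0$, and stage $k$ takes three time steps.
\begin{enumerate}
\item Draw $u_k$ uniformly from $\{\pm d^{-1/2}\}^d$ and set $r_k=\sqrt{\tau_k/\beta}$.
\item Play $z_k$, $z_k+r_ku_k$ and $z_k-r_ku_k$ in this order, and receive the values $Y^0$, $Y^+$ and $Y^-$.
\item Let $z_{k+1}$ be a played point with the smallest value, and set
\begin{equation}\label{eq:tau}
\tau_{k+1}=\tau_1+0.99\,\tau_k+|Y^+-Y^-|/200.
\end{equation}
\end{enumerate}
Rule~\eqref{eq:tau} does not try to tell a steep slope from a large drift, since both call for a larger radius.

If stage $k$ starts at time $t$, we define its gap, its observed decrease and its drift by
\[
e_k=\FCal_t(z_k)-\FCal_t^*,\qquad p_k=Y^0-\min\{Y^0,Y^+,Y^-\},\qquad v_k=\delta_t+\delta_{t+1}+\delta_{t+2}.
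\]

\begin{lemma}[Cost of Exploration]\label{lem:cost}
Under Assumptions~\ref{as:drift} and~\ref{as:smooth}, every run satisfies $e_{k+1}\le e_k+2v_k$, $e_k\le3V$, $\sum_kp_k\le3V$ and $\sum_k\tau_k\le200T\tau_1+8V$. Each step of stage $k$ has regret at most $e_k+\tau_k+p_k+3v_k$.
\end{lemma}
\begin{proof}
Up to the start of the next stage, function values and optimal values move by at most $v_k$. Hence $0\le e_{k+1}\le e_k-p_k+2v_k$, which gives the first three claims. By smoothness, $Y^++Y^-\le2Y^0+\tau_k+2v_k$. Since $Y^\pm\ge Y^0-p_k$, we obtain
\[
Y^\pm\le Y^0+\tau_k+2v_k+p_k,\qquad |Y^+-Y^-|\le\tau_k+2v_k+2p_k.
\]
The first inequality bounds the regret of a step. The second gives $\tau_{k+1}\le\tau_1+0.995\,\tau_k+(v_k+p_k)/100$, and we sum over $k$.
\end{proof}

The next lemma shows that the drift cannot keep the scale small while the gap is large.

\begin{lemma}[Growth of the Scale]\label{lem:growth}
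Let Assumptions~\ref{as:drift}--\ref{as:PL} hold and put $A=4\cdot10^4d\kappa$. If $e_k\ge16\kappa v_k$, then $\tau_{k+1}\ge\sqrt{\tau_ke_k/A}$ with probability at least $1/24$, given the earlier stages.
\end{lemma}
\begin{proof}
Let $f=(\FCal_{t+1}+\FCal_{t+2})/2$ and $g=\nabla f(z_k)$. The PL condition and Lemma~\ref{lem:drift} give
\[
\|g\|\ge\sqrt{2\mu e_k}-\sqrt{8\beta v_k}\ge\sqrt{\mu e_k/2}.
\]
Let $D(u)$ be the value of $Y^+-Y^-$ when $u_k=u$. The losses do not depend on $u_k$, so
\[
D(u)-D(-u)=2\big(f(z_k+r_ku)-f(z_k-r_ku)\big).
\]
By smoothness, at least one of the directions $\pm u$ has $|D|\ge2r_k|\ip gu|-\tau_k$. For that direction, $\tau_{k+1}\ge r_k|\ip gu|/100$.

We have $\E\ip g{u_k}^2=\|g\|^2/d$ and $\E\ip g{u_k}^4\le3\|g\|^4/d^2$. By the Paley--Zygmund inequality, the symmetric event $\ip g{u_k}^2\ge\|g\|^2/(2d)$ has probability at least $1/12$. On at least half of it, $\tau_{k+1}^2\ge10^{-4}(\tau_k/\beta)\,\mu e_k/(4d)$.
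\end{proof}

\begin{theorem}[Regret Bound]\label{thm:PL}
Under Assumptions~\ref{as:drift}--\ref{as:PL}, the algorithm satisfies
\[
\Reg(T)\le C\big[d\kappa(V+T\tau_1)+V\log\log(16+V/\tau_1)\big].
\]
In particular, $\tau_1=V/T$ gives $\Reg(T)\le C(d\kappa+\log\log T)V$.
\end{theorem}
\begin{proof}
For $0<s\le3V$, define
\[
\ell_k(s)=\log\frac{s}{A\tau_k},\qquad\psi_k(s)=\log\max\{\ell_k(s),1\},\qquad\Psi_k=\int_0^{e_k}\psi_k(s)\,ds.
\]
Since $\tau_k\ge\tau_1$, we have $0\le\psi_k\le\bar\psi:=\log\log(16+V/\tau_1)$. Since $\tau_{k+1}\ge0.99\tau_k$, we always have $\psi_{k+1}\le\psi_k+1/99$.

Suppose that $e_k\ge16\kappa v_k$ and $8A\tau_k\le s\le e_k$. Then $\ell_k(s)\ge2$, and on the event of Lemma~\ref{lem:growth} we have $\ell_{k+1}(s)\le\ell_k(s)/2$. Writing $\E_k$ for the expectation given the earlier stages, we get
\[
\E_k\psi_{k+1}(s)-\psi_k(s)\le\frac1{99}-\frac{\log2}{24}\le-\frac1{100}.
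\]
The set of $s\in(0,e_k]$ to which this argument does not apply has length at most $8A\tau_k+16\kappa v_k$. Together with $e_{k+1}\le e_k+2v_k$, this yields
\[
\E_k\Psi_{k+1}\le\Psi_k-\frac{e_k}{100}+A\tau_k+(\kappa+2\bar\psi)v_k.
\]
We sum over $k$, using $\Psi_k\ge0$, $\Psi_1\le V\bar\psi$ and Lemma~\ref{lem:cost}. This gives $\sum_k\E e_k\le C[d\kappa(V+T\tau_1)+V\bar\psi]$, and the last claim of Lemma~\ref{lem:cost} finishes the proof.
\end{proof}

\begin{remark}
The algorithm needs only $\beta$ and $\tau_1$. If $V$ is unknown, the choice $\tau_1=1/T$ gives the same order for all $1\le V\le T$. The PL condition is used only at the points $z_k$, so it suffices to assume it where the gap is at most $3V$.
\end{remark}

\subsection{Lower Bounds}
We first realize a family of objectives through a single loss in such a way that samples are rarely informative.

\begin{lemma}[Realization by Distributions]\label{lem:real}
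Let $\Theta\ni0$ be a compact convex subset of a Euclidean space. Let $(f_\theta)_{\theta\in\Theta}$ be $\beta$-smooth functions with $\|f_\theta-f_{\theta'}\|_\infty\le\|\theta-\theta'\|$ and $\|\nabla f_\theta-\nabla f_0\|\le b$ everywhere. For each integer $n\ge1$, there are a loss that is $K$-Lipschitz in $w$ and distributions $\PP_\theta$ on at most two points such that:
\begin{itemize}
\item[(a)] the expected loss under $\PP_\theta$ is $f_\theta$, and $K\Mmf(\PP_\theta,\PP_{\theta'})\le\|\theta-\theta'\|$;
\item[(b)] the average of $m$ sample gradients is unbiased and has variance at most $2nb^2$;
\item[(c)] for any $n$ given time steps, all their samples equal $0$ on an event of probability at least $1/2$ that is independent of the parameters and of the samples at other steps.
\end{itemize}
\end{lemma}
\begin{proof}
Put $p=1/(2mn)$ and $\LCal(x,\theta/(Kp))=f_0(x)+(f_\theta(x)-f_0(x))/p$. Extend $\LCal$ to all $w$ by projecting onto $\Theta/(Kp)$. A sample from $\PP_\theta$ equals $\theta/(Kp)$ if an independent coin with success probability $p$ succeeds, and equals $0$ otherwise. The expected loss is $f_\theta$, and using one coin for two distributions bounds their distance. The variance is at most $b^2/(mp)$. The event in (c) is that all $mn$ coins fail.
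\end{proof}

We call the event in (c) \emph{silent}. The next lemma is our main construction. It allows a known regularizer $\RCal$ for later use in Section~\ref{sec:prox}; the regret and the initial gap then refer to $\FCal_t+\RCal$.

\begin{lemma}[Hiding a Change among Decoys]\label{lem:decoy}
Let $\gamma\in\{1,2\}$, let $L\ge9$ be an integer, and let $N'\le N$. Assume $N'\ge L^{4L}$ if $\gamma=1$, and $N'\ge L^{8^L}$ if $\gamma=2$. For a unit vector $\omega$ and $\nu\in\R$, put
\[
\Delta=\frac{VN'}{16LT},\qquad s(x)=\sqrt{\frac{\beta}{4\Delta}}\,\ip\omega x,\qquad F(x)=\frac\beta4\|x\|^2-\nu\ip\omega x.
\]
Suppose that $G=F+\RCal$ satisfies
\begin{equation}\label{eq:shape}
G(0)=0,\qquad G\ge\tfrac{\Delta}{2}|s|^\gamma,\qquad G(\bar x)\le\tfrac{3}{16}\Delta\ \text{ for some $\bar x$ with }s(\bar x)=\tfrac14.
\end{equation}
Then there are a loss and a random sequence of distributions on which every learner has expected regret at least $cLV$. Every realization satisfies Assumptions~\ref{as:drift} and~\ref{as:smooth}, and every $\FCal_t$ is $(\beta/4)$-strongly convex.
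\end{lemma}
\begin{proof}
\emph{Construction.} Define amplitudes $a_0<\cdots<a_L$ by
\[
a_L=\frac1L,\qquad a_{i-1}=\frac1{L^2}\Big(\frac{a_i}{2L}\Big)^\gamma.
\]
If $\gamma=1$, then $a_0=L^{-1}(2L^3)^{-L}$. If $\gamma=2$, then $a_{i-1}\ge a_i^7$, so $a_0\ge L^{-7^L}$. In both cases $L^2/N'\le a_0$. Divide time into $M=\lfloor T/L\rfloor\ge T/(2L)$ blocks of length $L$, and put $q=V/(48M\Delta)$. Then $q\le L^2/N'\le a_0$.

Each block independently receives a type $(j,h)\in\{0,1\}\times\{0,\ldots,L\}$. With probability $q$ the block is \emph{real}, which means $(j,h)=(1,L)$. Otherwise $j=0$ and the block is a \emph{decoy} of depth $h$, where
\begin{equation}\label{eq:depth}
\Pr(j=0,\ h\ge i)=\frac{q}{La_i},\qquad i=1,\ldots,L.
\end{equation}
Since $q/(La_0)\le1/L\le1-q$, this is a valid law, and for $i=0$ relation~\eqref{eq:depth} holds with ``$\ge$''. At step $i$ of the block, the expected loss is
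\[
F(x)-j\Delta\sin s(x)+\Delta a_i\xi_i\mathbf 1\{i\le h\},
\]
where the $\xi_i$ are independent and uniform on $[-1,1]$. The eigenvalues of its Hessian lie in $[\beta/4,3\beta/4]$.

These functions belong to the family $f_\theta=F+(\theta_2-\theta_1\sin s)/2$ with $\theta\in[-2\Delta,2\Delta]^2$. We apply Lemma~\ref{lem:real} with $n=L$ and $b^2=\beta\Delta/4$. The variance is at most $L\beta\Delta/2\le\sigma^2$.

\emph{Budget.} Let the \emph{charge} of a block be $4\Delta(j+\sum_{i=1}^ha_i)$. It bounds the length of the parameter path that starts at $0$, follows the block and returns to $0$. A charge is at most $8\Delta\le V/2$, and its mean is at most $12q\Delta=V/(4M)$. Call a block \emph{live} if the charges of the earlier blocks sum to at most $V/2$. By Markov's inequality, each block is live with probability at least $1/2$. In all other blocks, and in leftover steps, we use $\theta=0$ instead. The total drift is then at most $V$ for every realization. The initial gap is at most $\Delta\le V$.

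\emph{Regret in one block.} In a decoy, the gap at $x$ is $G(x)$. In a real block, comparison with $\bar x$ shows that it is at least
\begin{equation}\label{eq:realgap}
\Delta\big(\sin\tfrac14-\tfrac3{16}-|s(x)|\big)\ge\Delta\big(\tfrac1{20}-|s(x)|\big).
\end{equation}
Condition on the learner's random seed, on a past that makes the block live, and on the silent event of the block. Let $x_1,\ldots,x_L$ denote the decisions in the block. Let $\QQ_0$ and $\QQ_1$ be the laws of the revealed values in a decoy of depth $L$ and in a real block. Put $\bar s_i=\E_{\QQ_0}|s(x_i)|$.

Suppose first that $\bar s_i\ge a_i/(2L)$ for some $i$. In every decoy of depth at least $i-1$, the decision $x_i$ has the same law as under $\QQ_0$. By \eqref{eq:shape}, \eqref{eq:depth} and Jensen's inequality, the expected regret of step $i$ is at least
\[
\frac{q}{La_{i-1}}\cdot\frac\Delta2\Big(\frac{a_i}{2L}\Big)^\gamma=\frac{qL\Delta}{2}.
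\]

Suppose instead that $\bar s_i<a_i/(2L)$ for all $i$. Given the same earlier values, the $i$-th value is uniform on an interval of length $2\Delta a_i$ under both laws, and the two centers differ by at most $\Delta|s(x_i)|$. Coupling the values one step at a time bounds the total variation distance between $\QQ_0$ and $\QQ_1$ by $\sum_i\bar s_i/(2a_i)\le1/4$. Moreover,
\[
\QQ_0\big(|s(x_i)|>1/40\big)\le40\bar s_i\le20/L^2\le1/4.
\]
Hence $\QQ_1(|s(x_i)|\le1/40)\ge1/2$ for every $i$. By~\eqref{eq:realgap}, the expected regret of the block is at least $qL\Delta/80$.

Each block is live and silent with probability at least $1/4$. The total expected regret is therefore at least $MqL\Delta/320=LV/15360$.
\end{proof}

To obtain the term $d\kappa V$, we use a funnel with a narrow channel leaving from its apex. The channel is deep, but moving the apex costs little drift. Put $\rho(y)=\sqrt{1+\|y\|^2}$ and $\chi(t)=\int_0^t\min\{1,r_+\}\,dr$. For $\Lambda\ge180$, $\|u\|\le1$ and $\|v\|\le18$, define
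\begin{align*}
\phi_u(y)&=4\ip uy-2\rho(y)+9-4\chi(\|y\|-10\Lambda),\\
f_{u,v}(x)&=\frac{\|x\|^2}{2\Lambda}+\rho(x-v)-\chi(\phi_u(x-v)).
\end{align*}

\begin{lemma}[Properties of the Funnel]\label{lem:funnel}
The following statements hold.
\begin{itemize}
\item[(a)] Each $f_{u,v}$ is $108$-smooth, $\|\nabla f_{u,v}-\nabla f_{0,0}\|\le22$, and
\[
\|f_{u,v}-f_{u',v'}\|_\infty\le84\Lambda\|u-u'\|+11\|v-v'\|.
\]
\item[(b)] If $\|u\|=1$, then $f_{u,v}$ satisfies the PL condition with constant $1/(360\Lambda)$, its minimum is at most $-\Lambda/3$, and its gap at $0$ is at most $55\Lambda$.
\item[(c)] If $\|x-v\|\ge9$ and $\ip u{x-v}\le\|x-v\|/4$, then $f_{u,v}(x)=\|x\|^2/(2\Lambda)+\rho(x-v)\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
The function $\phi_u$ is $10$-Lipschitz and $6$-smooth, so $\chi\circ\phi_u$ is $10$-Lipschitz and $106$-smooth. Also, $\phi_u(y)\le\min\{2\|y\|+9,\ 40\Lambda+11-2\|y\|\}$. Hence $\chi\circ\phi_u$ vanishes for $\|y\|\ge21\Lambda$ and never exceeds $43\Lambda$. Since $\rho$ is $1$-Lipschitz and $1$-smooth, (a) follows. Under the conditions of (c) we have $\phi_u(x-v)\le0$, which proves (c).

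For (b), write $f=f_{u,v}$, $y=x-v$ and $\zeta=\|y\|/\Lambda$. We have $-43\Lambda\le f(x)\le2\Lambda(1+\zeta)^2$, so
\begin{equation}\label{eq:fgap}
f(x)-f^*\le45\Lambda(1+\zeta)^2.
\end{equation}
At $x=0$ we have $\zeta\le0.1$, which gives the bound on the gap. The gradient has the form
\[
\nabla f(x)=\alpha y-4\chi'(\phi_u(y))u+v/\Lambda,\qquad\alpha\ge1/\Lambda+1/\rho(y),\qquad\|v/\Lambda\|\le0.1.
\]
If $\zeta\ge10$, then $\|\nabla f(x)\|\ge\zeta-4.1\ge(1+\zeta)/2$. If $\zeta<10$ and $\phi_u(y)\le1$, then $4\ip uy\le2\|y\|-6$. In this case $\|y\|\ge1$ and the angle between $y$ and $u$ is at least $\pi/3$, so
\[
\|\nabla f(x)\|\ge\tfrac{\sqrt3}2\big(\zeta+\tfrac1{\sqrt2}\big)-0.1\ge(1+\zeta)/2.
\]
In both cases, the PL inequality follows from~\eqref{eq:fgap}.

On the remaining open set, $f$ agrees with
\[
\tilde f(x)=\|x\|^2/(2\Lambda)+3\rho(y)-4\ip uy-8.5,
\]
which is $(1/\Lambda)$-strongly convex on $\R^d$. The coercive function $f$ has a minimizer, and the gradient bounds above place it in this set. Thus $f^*=\tilde f^*$, and strong convexity gives the PL inequality on this set. The set contains $v+\Lambda u$, where $\tilde f\le0.605\Lambda-\Lambda\le-\Lambda/3$.
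\end{proof}

\begin{theorem}[Lower Bounds]\label{thm:PL-lower}
The following bounds hold for every batch size $m$.
\begin{itemize}
\item[(i)] If $d\ge1$, $\kappa\ge4$ and $N\ge C$, then $\Reg^*(T)\ge cV\log\log N$, even for strongly convex $\FCal_t$.
\item[(ii)] If $\kappa\ge C$, $d\ge C\log\kappa$ and $N\ge\kappa$, then $\Reg^*(T)\ge cV\min\{d\kappa,\sqrt{\kappa N}\}$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Take $\RCal=0$, $\nu=0$, $\gamma=2$ and $N'=N$ in Lemma~\ref{lem:decoy}. Then $G\ge\Delta s^2$ with equality on $\R\omega$, so \eqref{eq:shape} holds. The largest admissible $L$ is at least $c\log\log N$. Strong convexity with constant $\beta/4\ge\mu$ implies Assumption~\ref{as:PL}.

(ii) Put
\[
\Lambda=\Big\lfloor\frac{\kappa}{40000}\Big\rfloor,\qquad k=\Big\lfloor\min\Big\{\frac d2,\sqrt{\frac N\kappa}\Big\}\Big\rfloor,\qquad n=k\Lambda\le T,\qquad\varepsilon=\frac{kV}{1200T}.
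\]
We use the objectives $\varepsilon f_{u,v}(x/\ell)$ with $\ell^2=108\varepsilon/\beta$. The vector $u$ is redrawn uniformly from the unit sphere every $n$ steps. Independently, $v$ is redrawn uniformly from the sphere of radius $18$ every $k$ steps. By Lemma~\ref{lem:funnel}, these objectives are $\beta$-smooth and have PL constant $\beta/(38880\Lambda)\ge\mu$.

Apply Lemma~\ref{lem:real} with $\theta=\varepsilon(168\Lambda u,22v)$ and $b^2=(22\varepsilon/\ell)^2\le5\varepsilon\beta$. The variance is at most $10n\varepsilon\beta\le N\beta V/T\le\sigma^2$. The drift is at most $792\varepsilon T/k+336\Lambda\varepsilon T/n\le V$, and the initial gap is at most $55\Lambda\varepsilon\le V$.

Measure decisions in units of $\ell$ and consider a block of $n$ steps with the same $u$. Condition on the past, the learner's seed and the silent event. Run the learner with the substitute values $\varepsilon(\|x_t\|^2/(2\Lambda)+\rho(x_t-v))$. In this run $x_t-v$ is independent of $u$. By the spherical cap bound $\Pr(\ip uy>r\|y\|)\le\exp(-dr^2/2)$~\cite[Lemma 2.2]{Ball97}, the second condition in Lemma~\ref{lem:funnel}(c) fails at a given step with probability at most $\exp(-d/32)$.

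For the first condition, consider $k$ steps with the same $v$. The substitute value depends on $v$ only through $\ip{x_t}v$. We can therefore choose orthonormal vectors $o_1,\ldots,o_k$ such that the $i$-th decision lies in the span of $o_1,\ldots,o_i$, and $o_i$ is determined by $\ip v{o_1},\ldots,\ip v{o_{i-1}}$. Given these numbers, the remaining component of $v$ is rotation invariant in the orthogonal complement. Hence $(\ip v{o_i})_{i\le k}$ has the law of the first $k$ coordinates of $v$.

A decision at distance less than $9$ from $v$ forces $\sum_i\ip v{o_i}^2>\frac34\|v\|^2$. Let $Z$ and $Z'$ be independent chi-squared variables with $k$ and $d-k$ degrees of freedom. The probability of the last event is
\[
\Pr(Z>3Z')\le\E\exp\big((Z-3Z')/6\big)=(3/2)^{k/2}2^{-(d-k)/2}\le(3/4)^{d/4}.
\]
Thus both conditions hold throughout the block with probability at least $1-d\kappa\exp(-d/32)\ge1/2$. On this event the substitute values are the true ones, so the two runs coincide and every step has regret at least $\varepsilon\Lambda/3$. The expected regret is at least $\lfloor T/n\rfloor n\varepsilon\Lambda/12\ge ck\Lambda V$, as required.
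\end{proof}

\begin{corollary}[Minimax Regret under PL Condition]\label{cor:PL}
If $\kappa\ge C$, $d\ge C\log\kappa$ and $N\ge\max\{d^2\kappa,\sqrt T\}$, then
\[
c(d\kappa+\log\log T)V\le\Reg^*(T)\le C(d\kappa+\log\log T)V.
\]
\end{corollary}

Theorem~\ref{thm:PL-lower}(ii) also shows where the improvement ends. If, in addition to its hypotheses, $V\ge\sigma^2/\beta$ and $d\ge\sqrt{N/\kappa}$, then the lower bound equals $c\sigma\sqrt{TV/\mu}$. For fixed $\kappa$, the bound~\eqref{eq:old} is therefore optimal in high dimension, even though the losses are revealed.

\begin{remark}[Randomization Is Necessary]\label{rmk:det}
For $\kappa\ge4$ and $T\ge C$, a deterministic learner that uses only the revealed values has worst-case regret at least $cVT^{1/3}$. Take $F$ and $s$ as in the proof of Theorem~\ref{thm:PL-lower}(i), but with $\Delta=V/10$, and let $n=\lfloor T^{1/3}\rfloor$. Suppose that the regret on the constant sequence $F$ is at most $n\Delta$. Then $\sum_ts(x_t)^2\le n$, so some window of $n$ steps has $\sum|s(x_t)|\le\sqrt2$. In this window, replace $F$ by $F-\Delta\sin s+\Delta\sin s(x_t)$, realized by point masses ($p=1$ in Lemma~\ref{lem:real}). The revealed values do not change and the drift is at most $4(1+\sqrt2)\Delta\le V$. By~\eqref{eq:realgap}, the regret is now at least $\Delta(n/20-\sqrt2)$.
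\end{remark}

\section{Revealed Losses under Proximal PL Condition}\label{sec:prox}
\subsection{Problem Formulation}
Let $\RCal\colon\R^d\to\R$ be a known convex $\lambda$-Lipschitz function and put $\GCal_t=\FCal_t+\RCal$. The feedback is unchanged. The regret and the initial gap in Assumption~\ref{as:drift} now refer to $\GCal_t$. We replace Assumption~\ref{as:PL} by the condition of~\cite{KNS16} that is used in~\cite{PFS23}, and write $\Reg^*_\RCal(T)$ for the resulting minimax regret.

\begin{assumption}[Proximal PL Condition]\label{as:prox}
For all $t$ and $x$,
\[
\min_y\Big\{\ip{\nabla\FCal_t(x)}{y-x}+\frac\beta2\|y-x\|^2+\RCal(y)-\RCal(x)\Big\}\le-\frac1\kappa(\GCal_t(x)-\GCal_t^*).
\]
\end{assumption}

This holds whenever $\FCal_t$ is $\mu$-strongly convex: take $y=x+(x_t^*-x)/\kappa$, where $x_t^*$ minimizes $\GCal_t$.

\subsection{Performance Analysis}
Near a kink of $\RCal$, some directions are much more expensive to probe than others. We therefore replace the search radius by a convex search region that adapts to the sublevel sets of the objective. The parameters are
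\begin{gather*}
\bar T=T\Big(1+\frac{\lambda}{\sqrt{\beta V}}\Big),\qquad b=3(\log\bar T)^{1/4},\qquad a=\frac1{8(d+1)},\qquad B=\frac ba,\\
\vartheta=\frac{a^2}{36dB},\qquad r_0=\frac{\sqrt{V/\beta}}{\bar T},\qquad n=\Big\lceil\frac{\log\bar T}{2a\log b}\Big\rceil.
\end{gather*}
The algorithm runs in epochs of $n$ stages. An epoch starts from a point $z_1$, which is $0$ in the first epoch and the final point $z_{n+1}$ of the previous epoch afterwards. It works with
\[
S_t=\FCal_t+\beta\|\cdot-z_1\|^2,\qquad H_t=S_t+\RCal.
\]
The function $S_t$ is $\beta$-strongly convex and $3\beta$-smooth. The values of $S_t$ and $H_t$ at the played point can be computed from the revealed loss. Let $Q_1$ be the closed ball of radius $r_0$ around $z_1$. Stage $k=1,\ldots,n$ takes $d+2$ time steps.
\begin{enumerate}
\item Put $r_k=\max_{y\in Q_k}\|y-z_k\|$ and $s_k=a^2\beta r_k^2/12$. Choose $q_1,\ldots,q_d\in Q_k-z_k$ to maximize $|\det(q_1,\ldots,q_d)|$, and let $q_0=0$.
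\item Play the points $z_k+\vartheta q_i$, $i=0,\ldots,d$, in cyclic order from a uniformly random starting index. Let $Y_i$ be the value of $S_t$ observed at $z_k+\vartheta q_i$. Define $g_k$ by $\ip{g_k}{q_i}=(Y_i-Y_0)/\vartheta$, and set
\[
M_k(y)=\ip{g_k}{y-z_k}+\tfrac{3\beta}2\|y-z_k\|^2+\RCal(y)-\RCal(z_k).
\]
\item Play the minimizer $y_k$ of $M_k$ over $Q_k^+=z_k+B(Q_k-Q_k)$. Set $z_{k+1}=y_k$ if the observed value of $H_t$ is smaller than the one observed at $z_k$ in step 2. Otherwise set $z_{k+1}=z_k$.
\item Put $Z_k=\{y\in Q_k^+:M_k(y)\le s_k\}$ and
\[
Q_{k+1}={\rm conv}\big(Z_k\cup(az_k+(1-a)Q_k)\big).
\]
\end{enumerate}
Each $Q_k$ is a compact convex set with nonempty interior, and $z_k,y_k\in Z_k\subseteq Q_{k+1}$. All points played in stage $k$ lie in $Q_{k+1}$.

We fix an epoch for the next three lemmas. Let $p_k\ge0$ be the observed decrease from $z_k$ to $z_{k+1}$, and let $v_k$ be the sum of $\delta_t$ over stage $k$. Put $\phi_k=-M_k(y_k)\ge0$ and
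\[
P=\sum_{k\le n}p_k,\qquad W=\sum_{k\le n}v_k,\qquad A=\frac{4dB}{\vartheta}\le Cd^6b^2,\qquad X=\frac VT+P+AW.
\]
Let $h_k$ be the function $H_t$ at the first step of stage $k$, and let $h_{n+1}$ be $H_t$ at the step after the epoch. Let $\bar S_k$ be the average of $S_t$ over the first $d+1$ steps of stage $k$, and let $\bar H_k=\bar S_k+\RCal$. Any two of $h_k$, $h_{k+1}$, $\bar H_k$ and the $H_t$ of stage $k$ differ by at most $v_k$. Therefore
\begin{equation}\label{eq:value}
|h_{k+1}(z_{k+1})-h_k(z_k)+p_k|\le2v_k.
\end{equation}
Let $e$ be the gap of $\GCal_t$ at $z_1$ when the epoch starts. By~\eqref{eq:value} and $\GCal_t\le H_t$, the next epoch starts with gap at most $e-P+3W$. Hence every run satisfies
\begin{equation}\label{eq:total}
e\le4V,\qquad\sum_{\rm epochs}P\le4V,\qquad\sum_{\rm epochs}W\le V.
\end{equation}
Assumptions~\ref{as:drift}, \ref{as:smooth} and~\ref{as:prox} are in force below, and $\E_k$ again denotes the expectation given the earlier stages.

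\begin{lemma}[Model Error]\label{lem:model}
For $y\in Q_k^+$, the error $\epsilon_k(y)=\ip{g_k-\nabla\bar S_k(z_k)}{y-z_k}$ satisfies $|\E_k\epsilon_k(y)|\le s_k$ and $|\epsilon_k(y)|\le s_k+Av_k$. Consequently,
\begin{equation}\label{eq:upper}
\bar H_k(y)-\bar H_k(z_k)\le M_k(y)+s_k+Av_k.
\end{equation}
\end{lemma}
\begin{proof}
By Cramer's rule and the maximality of the determinant, every vector of $Q_k-z_k$ has coefficients in $[-1,1]$ in the basis $q_1,\ldots,q_d$. Thus the coefficients of $y-z_k$ have absolute sum at most $2dB$.

Each probe is played at a uniformly random one of the $d+1$ steps. Hence $Y_i-\bar S_k(z_k+\vartheta q_i)$ has conditional mean zero and absolute value at most $v_k$. The difference quotient $(\bar S_k(z_k+\vartheta q_i)-\bar S_k(z_k))/\vartheta$ is within $\frac32\beta\vartheta r_k^2$ of $\ip{\nabla\bar S_k(z_k)}{q_i}$. Both error bounds follow, since $2dB\cdot\frac32\beta\vartheta r_k^2=s_k$ and $2dB\cdot2v_k/\vartheta=Av_k$. The $3\beta$-smoothness of $\bar S_k$ then gives~\eqref{eq:upper}.
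\end{proof}

\begin{lemma}[Cost of an Epoch]\label{lem:epoch-cost}
In every run, $\sum_{k\le n}(s_k+\phi_k)\le4X$, and the regret of the epoch is at most $(d+2)\big(n(e+4W)+9X/a\big)$.
\end{lemma}
\begin{proof}
Applying~\eqref{eq:upper} at $y_k$ and passing to observed values gives
\begin{equation}\label{eq:dec}
\phi_k\le p_k+s_k+(A+2)v_k.
\end{equation}
Since $M_k$ is $3\beta$-strongly convex, every $y\in Z_k$ satisfies $\frac{3\beta}2\|y-y_k\|^2\le s_k+\phi_k$. Thus $({\rm diam}\,Z_k)^2\le8(s_k+\phi_k)/(3\beta)$. Step 4 gives $r_{k+1}\le(1-a)r_k+{\rm diam}\,Z_k$, and hence $r_{k+1}^2\le(1-a)r_k^2+({\rm diam}\,Z_k)^2/a$. With~\eqref{eq:dec}, this becomes
\[
s_{k+1}\le\Big(1-\frac a2\Big)s_k+\frac a4\big(p_k+(A+2)v_k\big).
\]
As $2s_1/a\le\beta r_0^2\le V/T$ and $A\ge2$, summation yields $\sum_ks_k\le X$. By~\eqref{eq:dec}, $\sum_k\phi_k\le3X$.

For the regret, put $u_k=(\max_{Q_k}h_k-h_1(z_1)-2W)_+$. By~\eqref{eq:value}, $h_k(z_k)\le h_1(z_1)+2W$. We bound the convex function $h_{k+1}$ on $Z_k$ by~\eqref{eq:upper}, and on $az_k+(1-a)Q_k$ by the convexity of $h_k$. This gives
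\[
u_{k+1}\le(1-a)u_k+2s_k+(A+2)v_k.
\]
At the start of the epoch, a step along the negative gradient shows that $e\ge(\|\nabla\FCal_t(z_1)\|-\lambda)_+^2/(2\beta)$. By~\eqref{eq:total},
\[
u_1\le(2\lambda+\sqrt{8\beta V})r_0+\tfrac32\beta r_0^2\le5V/T.
\]
Therefore $\sum_{k\le n+1}u_k\le9X/a$. A point played in stage $k$ lies in $Q_{k+1}$, so its regret is at most $e+4W+u_{k+1}$.
\end{proof}

It remains to show that an epoch with a large gap makes progress or consumes drift. A single model can be badly wrong. However, it is nearly unbiased, so with probability at least $1/(d+1)$ it is not pessimistic in the direction of the proximal point. In that case the search region grows quickly in that direction.

\begin{lemma}[Progress of an Epoch]\label{lem:progress}
Given the earlier epochs, $ne\le Cd\kappa\,\E[X+n(P+W)]$.
\end{lemma}
\begin{proof}
Let $y^\circ$ minimize $h_1$ and put $\Gamma=h_1(z_1)-h_1(y^\circ)$. Let $y$ attain the minimum in Assumption~\ref{as:prox} at $x=z_1$. Evaluating $h_1$ at $z_1+(y-z_1)/3$, with $3\beta$-smoothness and the convexity of $\RCal$, gives $\Gamma\ge e/(3\kappa)$. Also, $\beta\|y^\circ-z_1\|^2\le e\le4V$.

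The symmetric set $Q_k-Q_k$ is the unit ball of a norm. Let $D_k$ be the length of $y^\circ-z_k$ in this norm, and put $\Phi_k=\log(1+aD_k)\ge0$. Then $D_1\le\bar T$, so $\Phi_1\le\log\bar T$. The set $Q_{k+1}$ contains $z_k$, $z_{k+1}$ and a translate of $(1-a)Q_k$. Hence $D_{k+1}\le D_k/(1-a)+1$, and
\begin{equation}\label{eq:slow}
\Phi_{k+1}\le\Phi_k-\log(1-a)\le\Phi_k+2a.
\end{equation}

Let $\xi_k=\min\{1/3,B/D_k\}$ and $y_k'=z_k+\xi_k(y^\circ-z_k)$. This point lies in $Q_k^+$ and is determined before stage $k$. Lemma~\ref{lem:model}, the convexity of $\RCal$, the bound $\xi_k\le1/3$ and the $\beta$-strong convexity of $\bar S_k$ give
\begin{align}
\E_kM_k(y_k')&\le s_k+\xi_k\Big[\ip{\nabla\bar S_k(z_k)}{y^\circ-z_k}+\frac\beta2\|y^\circ-z_k\|^2+\RCal(y^\circ)-\RCal(z_k)\Big]\nonumber\\
&\le s_k-\xi_k\big(\bar H_k(z_k)-\bar H_k(y^\circ)\big).\label{eq:mean}
\end{align}
Call stage $k$ \emph{favorable} if $M_k(y_k')\le\E_kM_k(y_k')$. At least one of the $d+1$ equally likely starting indices makes it favorable. The number $U$ of favorable stages therefore satisfies $\E U\ge n/(d+1)=8an$. We claim that every run satisfies
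\begin{equation}\label{eq:claim}
\frac\Gamma6(U-4an)\le4X+n(P+W).
\end{equation}

If $P+3W>\Gamma/2$, the claim follows from $U\le n$. Otherwise, \eqref{eq:value} gives $\bar H_k(z_k)-\bar H_k(y^\circ)\ge\Gamma-P-3W\ge\Gamma/2$ for all $k$. By~\eqref{eq:mean}, each favorable stage then has
\[
M_k(y_k')\le s_k-\xi_k\Gamma/2,
\]
and in particular $y_k'\in Z_k$. There are two kinds of favorable stages.

If $D_k>3B$, then $\xi_k=B/D_k$. Since $y_k'$, $z_k$ and $z_{k+1}$ lie in $Q_{k+1}$, we get $D_{k+1}\le D_k/B+1$. Thus $1+aD_{k+1}\le D_k/B=aD_k/b$, and $\Phi_{k+1}\le\Phi_k-\log b$. By~\eqref{eq:slow}, the number of such stages is at most $(\log\bar T+2an)/\log b\le4an$.

If $D_k\le3B$, then $\xi_k=1/3$ and $-\phi_k\le M_k(y_k')\le s_k-\Gamma/6$. Each such stage contributes at least $\Gamma/6$ to $\sum_k(s_k+\phi_k)\le4X$. This proves~\eqref{eq:claim}.

Taking expectations in~\eqref{eq:claim} and using $\Gamma\ge e/(3\kappa)$ completes the proof.
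\end{proof}

\begin{theorem}[Regret Bound with a Regularizer]\label{thm:prox}
Let $\RCal$ be convex and $\lambda$-Lipschitz, and let Assumptions~\ref{as:drift}, \ref{as:smooth} and~\ref{as:prox} hold. With $\bar T=T(1+\lambda/\sqrt{\beta V})$, the algorithm satisfies
\[
\Reg(T)\le C\kappa\Big(d^3\frac{\log\bar T}{\log\log\bar T}+d^8\sqrt{\log\bar T}\Big)V.
\]
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:epoch-cost} and~\ref{lem:progress}, an epoch has expected regret at most $Cd^2\kappa\,\E[X+n(P+W)]$. There are at most $T$ epochs, so \eqref{eq:total} bounds the sum by $Cd^2\kappa(A+n)V$. Finally, $A\le Cd^6\sqrt{\log\bar T}$ and $n\le Cd\log\bar T/\log\log\bar T$.
\end{proof}

\begin{remark}
The term $\sum_t\sigma_t^2$ of \cite[Theorem 2]{PFS23} has no counterpart here, so it is not inherent to the protocol. Theorem~\ref{thm:prox} makes no claim about the proximal gradient method itself. We have not optimized its dependence on $d$ and $\kappa$, and we do not claim that its algorithm is computationally efficient.
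\end{remark}

\subsection{Lower Bound}
At a kink, the cost of a probe is linear in its length. Lemma~\ref{lem:decoy} then applies with $\gamma=1$, which allows much longer blocks.

\begin{theorem}[Lower Bound for Seminorms]\label{thm:prox-lower}
Let $\RCal$ be a seminorm on $\R^d$ with $\lambda=\max_{\|x\|=1}\RCal(x)>0$, and put $N'=\min\{N,T\lambda^2/(\beta V)\}$. If $\kappa\ge4$ and $N'\ge C$, then
\[
\Reg_\RCal^*(T)\ge cV\frac{\log N'}{\log\log N'}.
\]
This holds for every $d\ge1$ and every batch size $m$, even for strongly convex $\FCal_t$.
\end{theorem}
\begin{proof}
Let $\omega$ be a unit vector with $\RCal(\omega)=\lambda$. A subgradient $g$ of $\RCal$ at $\omega$ satisfies $\ip g\omega=\lambda$ and $\|g\|\le\lambda$, so $g=\lambda\omega$. Hence $\RCal(x)\ge\lambda|\ip\omega x|$ for all $x$, with equality on $\R\omega$.

Let $L$ be the largest integer with $L^{4L}\le N'$, so that $L\ge c\log N'/\log\log N'$. Apply Lemma~\ref{lem:decoy} with $\gamma=1$ and $\nu=\lambda-\sqrt{\beta\Delta}/4$. The definition of $N'$ gives $\beta\Delta\le\lambda^2$, so $\nu\ge0$ and
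\[
G(x)\ge\frac\beta4\ip\omega x^2+(\lambda-\nu)|\ip\omega x|=\Delta\Big(s(x)^2+\frac{|s(x)|}2\Big).
\]
Equality holds on the ray $\R_+\omega$, which verifies~\eqref{eq:shape}. Assumption~\ref{as:prox} follows from strong convexity with constant $\beta/4\ge\mu$.
\end{proof}

Combining the four theorems separates the two settings.

\begin{corollary}[Optimal Horizon Dependence]
Fix $d,m\ge1$, positive $K,V,\sigma,\beta,\mu$ with $\kappa\ge4$, and a nonzero seminorm $\RCal$. For all sufficiently large $T$,
\[
\Reg^*(T)=\Theta(V\log\log T),\qquad\Reg_\RCal^*(T)=\Theta\Big(V\frac{\log T}{\log\log T}\Big),
\]
where the implied constants depend only on $d$ and $\kappa$.
\end{corollary}

\section{Conclusion}
We determined how far the horizon dependence of the regret bounds in~\cite{PFS23} can be improved within their own protocol. For fixed problem parameters with $\kappa\ge4$, the revealed loss reduces it to $\log\log T$ under the PL condition, and to $\log T/\log\log T$ under the proximal PL condition with a norm regularizer. Neither rate can be improved, so the nonsmooth regularizer has an unavoidable cost. The upper bounds rely on exact loss values and on distributions that do not react to the learner's random choices. The optimal joint dependence on $d$ and $\kappa$ in the regularized case remains open, as does the transition to polynomial rates when the revealed losses carry a small amount of noise.

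\end{document}
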